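# What the Threshold Knows: Separating Statistical Top-k from Exact Top-k at Every Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

*Statistical top-$k$*, the sparsifier in Spark Transformer (You et al., 2025), replaces sorting by a threshold built from the mean and standard deviation of the scores. It was proposed as a cheap approximation of exact top-$k$. Unlike exact top-$k$, it passes information from the inactive neurons to the output. We ask whether an exact top-$k$ network can recover that information.

We show that this can require superpolynomially many neurons, at any depth. For a standard Gaussian $x\in\mathbb R^r$, one statistical top-$k$ layer with $r+2$ neurons, at most four of them active on average, predicts $\|x\|^2$ with relative error $O(1/r)$. For exact top-$k$ or ReLU networks with $d$ neurons and $k$ active, the least relative error is
$$\frac{1+o(1)}{1+2k\log^2(d/k)/r}$$
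whenever $k\to\infty$, $d/k\to\infty$ and $k\log(d/k)=o(r)$. A single random layer attains it. The proof rests on a new lower bound, with a sharp leading constant, for the variance of $\|x\|^2$ conditioned on a polyhedron.

## 1 Introduction

A sparsely activated layer scores many neurons and passes on only a few. The usual selection rules are ReLU, which keeps the positive scores, and exact top-$k$, which keeps the largest ones. You et al. (2025) introduced a third rule to Transformers, following related ideas in gradient compression (Shi et al., 2019). Their statistical top-$k$ operator fits a Gaussian to the scores and soft-thresholds them at the fitted quantile. They prove that it keeps about $k$ of $d$ independent Gaussian scores.

That guarantee concerns how many neurons survive. The two top-$k$ operators also differ in what the survivors carry. Exact top-$k$ reveals only an upper bound on each discarded score. Statistical top-$k$ subtracts a threshold that depends on all the scores, so every survivor carries a measurement of the entire input. This suggests a question.

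> *Can an exact top-$k$ network, given more neurons and more layers, imitate a statistical top-$k$ layer at similar sparsity?*

The natural test is the quantity the threshold measures, which for isotropic keys is the norm of the input. Existing lower bounds do not settle this case. ***(Challenge #1)** The target is a scalar.* The lower bound of Boix-Adsera (2025) for sparse mixtures of experts allows arbitrary routers and uses a high-dimensional output. An arbitrary router could simply quantize the norm, so the geometry of the routing regions has to enter. ***(Challenge #2)** The regions are exponentially small.* De, Nadimpalli and Servedio (2023) bound the correlation of $\|x\|^2$ with one polyhedron. A polyhedron of measure $\exp(-k\log(d/k))$ can shift the conditional mean of $\|x\|^2$ by order $k\log(d/k)$, so bounding this shift region by region gives nothing once $k\ge\sqrt r$. ***(Challenge #3)** Depth makes the measurements adaptive.* Later scores may depend nonlinearly on everything revealed earlier.

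**Contributions.** We answer the question negatively and determine the cost of the imitation. A statistical top-$k$ layer computes the squared norm with linear width and constant average activity (Theorem 2.1). For exact top-$k$ and ReLU networks of any depth, we find the **asymptotically exact error** (Theorem 3.1), and hence the required number of neurons (Corollary 3.2).

Our main tool is a **variance inequality for polyhedra** (Theorem 4.1). It depends on the number of facets, which addresses Challenge #1. It controls the conditional variance directly, which addresses Challenge #2. It applies to the final posterior of the input however that posterior was reached, which addresses Challenge #3.

## 2 Two Kinds of Sparse Network

Throughout, $x\sim\mathcal N(0,I_r)$, logarithms are natural, and $C,c>0$ denote absolute constants. We write $\gamma_n$ for the standard Gaussian measure on $\mathbb R^n$, and $\varphi$, $\bar\Phi$, $Q$ for the density, upper tail and quantile function of $\mathcal N(0,1)$. Since $\operatorname{Var}\|x\|^2=2r$, we measure a predictor by
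$$\operatorname{err}(f)=\frac{\mathbb E\,(f(x)-\|x\|^2)^2}{2r}.$$
The best constant has error $1$. Both kinds of network may use biases.

### 2.1 Statistical Top-$k$ Layers

For $s\in\mathbb R^d$, You et al. (2025) define
$$\operatorname{Statistical-Top}_k(s)=(s-\theta\mathbf 1)_+,\qquad \theta=\operatorname{mean}(s)+\operatorname{std}(s)\,Q(1-k/d),$$
where the sample variance has denominator $d-1$. A *statistical top-$k$ layer* is a function
$$f(x)=a_0+a^\top\operatorname{GELU}\big(\operatorname{Statistical-Top}_k(Wx+b)\big).$$
This is their Spark FFN with biases, a scalar output and a constant gate. A neuron is active if its score exceeds $\theta$.

**Theorem 2.1.** *Let $r$ be even and sufficiently large, let $d\ge r+2$, and let $1\le k\le d/4$. Some statistical top-$k$ layer with $d$ neurons has at most $3k+1$ active neurons on average and satisfies $\operatorname{err}(f)\le C/r$.*

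The construction is simple. Isotropic keys make $\theta$ a function of $\|x\|$, and one neuron with a constant score reports $\theta$.

### 2.2 Exact Top-$k$ Networks

For integers $1\le k\le d$, a *$(d,k)$-network* has at most $d$ neurons in total, divided into any number of layers. It maintains a transcript, which starts empty. Each layer does the following.

1. Every neuron $i$ has a *score* $s_i$ and a *gate* $s_i'$. Both are affine functions of $x$, whose coefficients are arbitrary Borel functions of the transcript so far.
2. The layer selects its active neurons. A ReLU layer selects those with $s_i>0$. An exact top-$k$ layer selects a prescribed positive number of neurons with the largest scores, breaking ties by index.
3. For each active neuron, $(i,s_i,s_i')$ is appended to the transcript.

The output is any Borel function of the final transcript. The set $S$ of active neurons, over all layers, must satisfy $\mathbb E|S|\le k$. Weights and precision are unrestricted.

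**Relation to Spark FFN.** A residual stack of Spark FFNs with exact top-$k$ has this form, for any activation function. Its residual stream is $x$ plus a function of the transcript, so the next scores and gates are affine in $x$ once the transcript is given. Soft-thresholding at the largest discarded score costs one more active neuron per layer. The model excludes other nonlinear operations on the inactive scores or on the whole residual stream. In particular, it excludes statistical top-$k$ and normalization layers.

## 3 The Cost of Exact Top-$k$

### 3.1 Optimal Error

Let $\mathcal E(r,d,k)$ be the infimum of $\operatorname{err}(f)$ over all $(d,k)$-networks, and put
$$\lambda=\frac{2k\log^2(d/k)}{r}.$$

**Theorem 3.1.**

*(a) For all $r\ge1$ and $1\le k\le d$,*
$$\mathcal E(r,d,k)\ge 1-\frac{Ck\log^2(ed/k)}{r}.$$

*(b) If $d/k\to\infty$ and $k\log(d/k)=o(r)$, then*
$$\frac{1-o(1)}{1+\lambda}\le\mathcal E(r,d,k)\le\frac{1+o(1)}{1+\frac{k}{k+1}\lambda}.$$
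*One exact top-$k$ layer attains the upper bound. If also $k\to\infty$, then $\mathcal E(r,d,k)=(1+o(1))/(1+\lambda)$.*

The optimal layer draws Gaussian keys and reads the $k$-th largest score. Thus, as $k\to\infty$, trained keys, gates and depth do not improve even the leading constant.

### 3.2 Required Number of Neurons

**Corollary 3.2.** *Fix $\delta\in(0,1)$ and let $k=o(r)$. The least $d$ with $\mathcal E(r,d,k)\le\delta$ satisfies*
$$d\ge k\exp\left((1-o(1))\sqrt{\frac{1-\delta}{2\delta}\cdot\frac rk}\right).$$
*If $k\to\infty$, the exponent is asymptotically exact.*

Take the layer of Theorem 2.1 with $k=1$ and $d=r+2$. An exact top-$k$ network with bounded average activity needs $e^{\Omega(\sqrt r)}$ neurons to imitate it within any fixed relative error below $1$. With polynomially many neurons, it must activate $\Omega(r/\log^2r)$ of them.

## 4 A Variance Inequality for Polyhedra

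Given the transcript of a $(d,k)$-network, the unobserved part of $x$ is a Gaussian conditioned on a polyhedron. We need to show that its squared norm still fluctuates.

### 4.1 Statement

A *polyhedron* will mean a finite intersection of closed halfspaces with nonempty interior. For a polyhedron $P\subseteq\mathbb R^n$, let $X$ have law $\gamma_n$ conditioned on $P$. Given $\varepsilon>0$, define
$$h(P)=-\log\gamma_n(P),\qquad K(P)=2n-\operatorname{Var}\|X\|^2,\qquad g(P)=2(1+\varepsilon)h(P)+n-\mathbb E\|X\|^2 .$$
All three vanish when $n=0$. The quantity $K$ is the variance lost by conditioning. At $\varepsilon=0$, the quantity $g$ is twice the differential entropy lost by conditioning. Lemma A.1 shows that $g\ge0$.

**Theorem 4.1.** *Let $0<\varepsilon\le1/20$, $L\ge\varepsilon^{-4}$ and $r,d\ge1$. Put*
$$\eta=\frac1{\varepsilon^3L},\qquad B(w)=\left(\frac1{(2+20\varepsilon)w}+\frac{1-\eta}{2r}\right)^{-1}\quad(w>0).$$
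*If $n\le r$ and $P\subseteq\mathbb R^n$ is a polyhedron defined by at most $d$ inequalities, then*
$$K(P)\le B\big(L\,g(P)+de^{-L}\big).$$

In particular, $K\le(2+20\varepsilon)(Lg+de^{-L})$, with no dependence on the dimension. For $d$ much larger than $g$, the lost variance is therefore at most about $2g\log(d/g)$. The leading constant $2$ cannot be lowered, since the resulting lower bound in Theorem 3.1(b) would exceed the upper bound.

For the proof, we take a worst counterexample and shrink it toward its mean. The mass removed lies on its facets, where the inequality holds by induction. Exact formulas for the changes in $K$ and $g$ then show that shrinking makes the counterexample worse.

### 4.2 Comparison with Related Inequalities

For symmetric convex sets, Cordero-Erausquin, Fradelizi and Maurey (2004) proved the upper bound $\operatorname{Var}\|X\|^2\le2\mathbb E\|X\|^2$. Theorem 4.1 goes in the opposite direction and needs no symmetry.

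The closest earlier result is that of De, Nadimpalli and Servedio (2023). They show that an intersection of $d$ halfspaces has convex influence $O(\log d)$, a first-moment estimate for $\|x\|^2$. They deduce that approximating the ball of radius $\sqrt r$ in Gaussian measure takes $2^{\Omega(\sqrt r)}$ halfspaces. Their matching construction adapts the random polyhedra of Nazarov (2003), and our random layer is a top-$k$ version of that idea. Theorem 4.1 extends their lower bound for the ball from one polyhedron to arbitrary convex partitions.

**Corollary 4.2.** *If $\mathbb R^r$ is partitioned into $M\ge2$ convex sets and $f$ is constant on each, then $\operatorname{err}(f)\ge1-C\log^2M/r$.*

This covers nearest-neighbor rules with $M$ prototypes and linear decision trees with $M$ leaves.

Tracking a variance while a measure is split into simpler pieces is the idea behind stochastic localization (Eldan, 2013; Chen and Eldan, 2022). Here the pieces are facets, and an extremal argument replaces the random process.

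## 5 Discussion and Related Work

### 5.1 Is statistical top-$k$ only an approximation?

The two top-$k$ operators can select nearly the same neurons and still give networks of very different expressive power. The relative fluctuation of the statistical threshold is of order $r^{-1/2}$ in our construction. It has little effect on the number of active neurons, but a linear readout can amplify it.

### 5.2 Can depth compensate for sparsity?

Depth can reduce the size of dense networks exponentially (Eldan and Shamir, 2016; Safran, 2026). Top-$k$ routing produces many linear regions (Su et al., 2026), and finer experts can increase expressivity (Boix-Adsera and Rigollet, 2025). In the other direction, Boix-Adsera (2025) shows that a hard-gated mixture of experts with fewer than $r/2$ active neurons and at most $e^{cr}$ configurations cannot approximate the identity on Gaussian inputs. Theorem 3.1 treats a scalar target and any number of layers, and determines the leading constant. For this target, depth does not help.

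### 5.3 What carries over to trained Transformers?

Our results assume Gaussian inputs. They concern the very sparse regime, such as the mixtures of many small experts to which You et al. suggest applying their operator. Their released FFN configuration has $k=1106$ and $r=1024$, which lies outside that regime.

Normalization layers compute a norm themselves, and our lower bound does not cover networks that contain them. We leave open whether a similar bound holds for the norm of half of the coordinates when the total norm is supplied for free.

## Appendix A: Proofs

Section A.1 constructs the statistical layer. Section A.2 proves the variance inequality, from which Sections A.3 and A.4 derive the remaining results. Beyond elementary facts, we use Prékopa's theorem that marginals of log-concave functions are log-concave, and Rényi's representation of exponential order statistics, stated in Section A.3.

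### A.1 Proof of Theorem 2.1

Put $R=\|x\|^2$, $t=Q(1-k/d)$ and $\beta=2t+1+3\sqrt{\log r}$. We have $1/2<t\le\sqrt{2\log d}$, so $\beta^2\le d$ when $r$ is large.

For $1\le i\le d-1$, let the key $w_i$ have coordinates
$$\sqrt{\tfrac2r}\cos\tfrac{2\pi ij}{d-1},\qquad \sqrt{\tfrac2r}\sin\tfrac{2\pi ij}{d-1}\qquad(1\le j\le r/2).$$
These are unit vectors. Since $d-1>r$, they satisfy $\sum_iw_i=0$ and $\sum_iw_iw_i^\top=\frac{d-1}rI$. Give neuron $i<d$ the score $w_i\cdot x$, and give neuron $d$ the constant score $\beta$. Then
$$\theta=\beta/d+t\sqrt\rho,\qquad \rho=R/r+\beta^2/d .$$

**Sparsity.** If neuron $i<d$ is active, then $w_i\cdot x>t\|x\|/\sqrt r$. The latter event is independent of $R$, and together with $R\ge r$ it implies $w_i\cdot x>t$. Its probability is thus at most $(k/d)/\mathbb P(R\ge r)\le3k/d$ for large $r$. So at most $3k+1$ neurons are active on average.

**Accuracy.** Let $\rho_0=\mathbb E\rho\in[1,2]$ and $z=\beta-\theta$. We have
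$$R=r+2r\sqrt{\rho_0}\,(\sqrt\rho-\sqrt{\rho_0})+r(\sqrt\rho-\sqrt{\rho_0})^2 .$$
The first two terms equal $a_0+a_dz$ for constants $a_0,a_d$ with $|a_d|\le3r/t$. The last term is at most $(R-r)^2/r$, whose second moment is $12(r+4)/r=O(1)$.

Take $f=a_0+a_d\operatorname{GELU}(z_+)$, with all other output weights zero. If $R\le3r$, then $\rho\le4$ and $z\ge3\sqrt{\log r}$, so
$$|\operatorname{GELU}(z_+)-z|=z\bar\Phi(z)\le\varphi(z)\le r^{-4}.$$
The event $R>3r$ has probability at most $e^{-cr}$. On it,
$$|a_d|\,|\operatorname{GELU}(z_+)-z|\le|a_dz|\le Cr(\sqrt{\log r}+\sqrt\rho),$$
so by Cauchy–Schwarz it contributes $o(1)$ to $\mathbb E(f-a_0-a_dz)^2$. Hence $\mathbb E(f-R)^2=O(1)$. ∎

### A.2 Proof of Theorem 4.1

For a polyhedron $P\subseteq\mathbb R^n$, write
$$m=\mathbb EX,\qquad Y=X-m,\qquad D=n-\mathbb E\|Y\|^2,\qquad T=2\mathbb E\|Y\|^2-\operatorname{Cov}(X\cdot Y,\|X\|^2).$$

**Lemma A.1.**

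*(a) $\mathbb Ee^{z\cdot Y}\le e^{\|z\|^2/2}$ for all $z$. In particular, $\operatorname{Var}(z\cdot Y)\le\|z\|^2$ and $D\ge0$.*

*(b) $g\ge D+2\varepsilon h\ge D+\varepsilon\|m\|^2$.*

*(c) $T\ge(1-\varepsilon)K-g/\varepsilon^2$.*

*Proof.* The set $\{(x,\rho,z):\rho>0,\ x\in\rho P+z\}$ is convex. By Prékopa's theorem, $(\rho,z)\mapsto\log\gamma_n(\rho P+z)$ is concave.

(a) The function $\log\mathbb Ee^{z\cdot X}-\|z\|^2/2=\log\gamma_n(P-z)+h$ is concave. At $z=0$ it has value $0$ and gradient $m$, so it is at most $z\cdot m$.

(b) By Jensen's inequality,
$$1\ge\int_Pe^{m\cdot x-\|m\|^2/2}\,d\gamma_n\ge e^{-h+\|m\|^2/2}.$$
Thus $2h\ge\|m\|^2$. Now use $g=D+2\varepsilon h+(2h-\|m\|^2)$.

(c) Fix $\alpha\in\mathbb R$ and put $\xi=\alpha X+m$. For small $s$, a change of variables gives
$$\gamma_n\big((1+\alpha s)P+sm\big)=\gamma_n(P)\,(1+\alpha s)^n\,\mathbb E\,e^{-sX\cdot\xi-s^2\|\xi\|^2/2}.$$
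The logarithm is concave in $s$. Its second derivative at $0$ therefore gives
$$\operatorname{Var}(X\cdot\xi)\le n\alpha^2+\mathbb E\|\xi\|^2 .$$
Let $\Gamma=\operatorname{Cov}(m\cdot X,\|X\|^2)$. Expanding and dropping the nonnegative term $\operatorname{Var}(m\cdot X)$, we get
$$2\alpha(\Gamma-\|m\|^2)\le\alpha^2(K+\|m\|^2-D)+\|m\|^2 .$$
The choice $\alpha=-2\varepsilon$ yields $\Gamma\ge-\varepsilon K-\|m\|^2/(4\varepsilon)$. Since $X\cdot Y=\|X\|^2-m\cdot X$,
$$T=K-2D+\Gamma\ge(1-\varepsilon)K-2D-\frac{\|m\|^2}{4\varepsilon}.$$
Part (b) completes the proof. ∎

**Facets.** Suppose $P$ is defined by at most $d$ inequalities. Let $P_i$ be its facets, with $P_i$ contained in $\{\nu_i\cdot x=c_i\}$ for the outer unit normal $\nu_i$. After translation by $-c_i\nu_i$, we regard $P_i$ as a polyhedron in $\nu_i^\perp\cong\mathbb R^{n-1}$. It too is defined by at most $d$ inequalities. Set
$$b_i=c_i-\nu_i\cdot m>0,\qquad \omega_i=b_i\,\varphi(c_i)\,e^{h(P)-h(P_i)}>0. \tag{1}$$
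Let $\mathbb E_i$ denote expectation under the normalized Gaussian density on the facet, in its original position in $\mathbb R^n$. Put $\Delta_i=\mathbb E_i\|x\|^2-\mathbb E\|X\|^2$.

For a polynomial $F$, apply the divergence theorem to $F(x)(x-m)$ times the Gaussian density. Gaussian decay removes any contribution at infinity, and we obtain
$$\sum_i\omega_i\,\mathbb E_iF=\mathbb E\big[(n-X\cdot Y)F(X)+Y\cdot\nabla F(X)\big]. \tag{2}$$
Since $\mathbb E\,X\cdot Y=\mathbb E\|Y\|^2$, the choices $F=1$ and $F=\|x\|^2$ give
$$\sum_i\omega_i=D,\qquad \sum_i\omega_i\Delta_i=T. \tag{3}$$

The number of facets enters only through the next lemma.

**Lemma A.2.** $\displaystyle\sum_i\omega_i\log(b_i/\omega_i)\le(1+2\varepsilon)(LD+de^{-L})$.

*Proof.* Let $p$ be the density of $\nu_i\cdot Y$, defined by integrating over the closed slices of $P$. It is log-concave, and $\omega_i=b_ip(b_i)$. By Lemma A.1(a) and Chebyshev's inequality, $p(z_0)\ge3/16$ for some $z_0\in[-2,2]$.

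Suppose $b_i\ge4$. Log-concavity and Lemma A.1(a) give
$$\min\{p(z_0),p(b_i)\}\le\int_{b_i-1}^{b_i}p\le e^{-(b_i-1)^2/2}<\tfrac3{16}.$$
Hence $\omega_i\le b_ie^{-(b_i-1)^2/2}\le e^{-b_i/2}$.

With $\ell_i=\log(1+1/\omega_i)$, we conclude that $b_i\le4+2\ell_i$ in all cases. The inequality $\log z\le z-1$ now gives
$$\log b_i\le\log\frac2\varepsilon+\frac{\varepsilon b_i}2-1\le\frac1\varepsilon+\varepsilon\ell_i,$$
$$\ell_i\le L+e^{-L}\Big(1+\frac1{\omega_i}\Big)-1\le L+\frac{e^{-L}}{\omega_i}.$$
By (3), the sum in the lemma is at most $(1+\varepsilon)(LD+de^{-L})+D/\varepsilon$. Finally, $1/\varepsilon\le\varepsilon L$. ∎

**Shrinking.** Let $P^\tau=m+(1-\tau)(P-m)$. For a function $A$ of polyhedra, define
$$\mathcal LA(P)=\frac{d}{d\tau}A(P^\tau)\Big|_{\tau=0}+\sum_i\omega_i\big(A(P_i)-A(P)\big).$$

**Lemma A.3.** *We have*
$$\mathcal LK=\sum_i\omega_i\Delta_i^2-2D,\qquad \mathcal Lg\le2(1+4\varepsilon)(LD+de^{-L}).$$

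*Proof.* Write a prime for the derivative at $\tau=0$. A change of variables and (2) give
$$\Big(\int_{P^\tau}F\,d\gamma_n\Big)'=-\gamma_n(P)\sum_i\omega_i\mathbb E_iF .$$
Therefore
$$h'=D,\qquad(\mathbb EF)'=-\sum_i\omega_i(\mathbb E_iF-\mathbb EF). \tag{4}$$

Let $V$ and $V_i$ be the variances of $\|x\|^2$ on $P$ and $P_i$. Translating the facet changes $\|x\|^2$ by the constant $c_i^2$, so it does not affect $V_i$. Applying (4) to $\|x\|^2$ and $\|x\|^4$, we find
$$K'=-V'=\sum_i\omega_i(V_i-V+\Delta_i^2).$$
Also $K(P_i)-K(P)=-2-V_i+V$. With (3), this proves the first claim.

By (1),
$$2h(P_i)-2h(P)=2\log(b_i/\omega_i)-\log2\pi-c_i^2 .$$
Thus
$$\mathcal L(2h)=\sum_i\omega_i\big(2\log(b_i/\omega_i)+2-\log2\pi-c_i^2\big).$$
For $A=n-\mathbb E\|X\|^2$, we have $A'=\sum_i\omega_i\Delta_i$ and $A(P_i)-A(P)=c_i^2-1-\Delta_i$. Hence $\mathcal LA=\sum_i\omega_i(c_i^2-1)$. Combining the two formulas,
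$$\mathcal Lg=\sum_i\omega_i\Big(2(1+\varepsilon)\log\frac{b_i}{\omega_i}+(1+\varepsilon)(2-\log2\pi)-1-\varepsilon c_i^2\Big)\le2(1+\varepsilon)\sum_i\omega_i\log\frac{b_i}{\omega_i}.$$
Apply Lemma A.2 and $(1+\varepsilon)(1+2\varepsilon)\le1+4\varepsilon$. ∎

**The extremal argument.** Fix $\varepsilon,L,r,d$, and put
$$w=Lg+de^{-L},\qquad \Psi=K-B(w).$$
We prove $\Psi\le0$ by induction on $n$. The case $n=0$ is immediate.

First consider any polyhedron with $\Psi>0$. Then $0<K\le2r$, so
$$\frac1K<\frac1{(2+20\varepsilon)w}+\frac{1-\eta}{K}.$$
This implies $K>\eta w\ge\eta Lg$, and hence
$$g\le\varepsilon^3K. \tag{5}$$
By Lemma A.1(b), it follows that $h\le r/\varepsilon$.

Suppose the claim holds in dimension $n-1$ and fails in dimension $n\le r$. Keep the unit normals of a counterexample fixed, and let its offsets vary in $[-\infty,\infty]$. By dominated convergence, the Gaussian integral of any polynomial over the resulting set is continuous in the offsets. The offsets giving measure at least $e^{-r/\varepsilon}$ therefore form a compact set on which $\Psi$ is continuous. This set contains every counterexample with these normals. So $\Psi$ attains a positive maximum among all polyhedra with these normals.

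Let $P$ be a maximizer. Shrinking preserves the normals, so $\Psi'\le0$. By induction, $\Psi(P_i)\le0<\Psi(P)$ for every facet. Thus
$$\mathcal L\Psi(P)\le0. \tag{6}$$

We now contradict (6). Since $K>0$, we have $P\ne\mathbb R^n$, so $D>0$ by (3). Lemma A.1 and (5) give $T\ge(1-2\varepsilon)K$, $D\le\varepsilon^3K$ and $D\le w/L$. By Lemma A.3, (3) and Cauchy–Schwarz,
$$\mathcal LK\ge\frac{T^2-2D^2}{D}\ge(1-4\varepsilon)\frac{LK^2}{w}. \tag{7}$$

Lemma A.3 and $D\le g$ also give $\mathcal Lw\le2(1+4\varepsilon)Lw$. The function $B$ is increasing and concave, with
$$\frac{dB}{dw}=\frac{B(w)^2}{(2+20\varepsilon)w^2}.$$
Use the chain rule for the derivative in $\mathcal L$, and concavity for each facet term. This gives
$$\mathcal L\big(B(w)\big)\le\frac{dB}{dw}\,\mathcal Lw\le\frac{1+4\varepsilon}{1+10\varepsilon}\cdot\frac{LB(w)^2}{w}\le(1-4\varepsilon)\frac{LB(w)^2}{w}, \tag{8}$$
where the last step uses $\varepsilon\le1/20$. Since $K>B(w)>0$, inequalities (7) and (8) imply $\mathcal L\Psi(P)>0$, contradicting (6). ∎

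### A.3 Proof of Theorem 3.1

**The posterior is polyhedral.** Fix a $(d,k)$-network. For a set $A$ of neurons with $p_A=\mathbb P(S=A)>0$, consider the run in which the active set is forced to be $A$. This run records $2|A|$ affine functions of $x$, each chosen using the values recorded before it.

Put $N_A=\min\{r,2|A|\}$ and $n=r-N_A$. For $j=1,\dots,N_A$, choose a unit vector $e_j$, orthogonal to the earlier ones, such that the linear part of the $j$-th recorded function lies in $\operatorname{span}(e_1,\dots,e_j)$. Set $u_j=e_j\cdot x$. Gram–Schmidt makes $e_j$ a Borel function of $u_1,\dots,u_{j-1}$. If the new linear part already lies in the earlier span, use the first coordinate vector outside that span in its place.

Complete these vectors to an orthonormal basis that is Borel in $u$, and let $v\in\mathbb R^n$ be the remaining coordinates of $x$. Conditioning one coordinate at a time and using rotation invariance shows that $(u,v)$ is standard Gaussian. Moreover, $\|x\|^2=\|u\|^2+\|v\|^2$, and $u$ determines the forced transcript.

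By induction over layers, $S=A$ exactly when every selection rule in the forced run agrees with $A$. Fix $u$. All scores in the forced run are then affine in $v$, and those indexed by $A$ are constant. Apart from conditions on $u$ alone, agreement requires each inactive score to lie below a known number. That number is $0$ in a ReLU layer and the smallest active score in a top-$k$ layer. Tie-breaking only decides whether the inequality is strict, and an inequality with zero linear part is either vacuous or impossible.

Thus, whenever the allowed set of $v$ has positive measure, it agrees up to a null set with a polyhedron $P_{A,u}$ defined by at most $d$ inequalities.

Now use the coordinates belonging to $A=S$. Given $(S,u)$, the output $f$ is fixed and $v$ is a Gaussian conditioned on $P_{S,u}$. With $N=\mathbb EN_S\le2k$,
$$2r\operatorname{err}(f)\ge\mathbb E\operatorname{Var}(\|v\|^2\mid S,u)=2r-2N-\mathbb EK(P_{S,u}). \tag{9}$$

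**The average of $g$.** Given $S=A$, the vector $u$ has density $e^{-h(P_{A,u})}/p_A$ with respect to $\gamma_{N_A}$, taken as zero when the allowed set is null. Jensen's inequality gives
$$\mathbb E\Big[\frac{\|u\|^2}{2+2\varepsilon}+h\ \Big|\ S=A\Big]\le\log\Big(\frac1{p_A}\int e^{\|u\|^2/(2+2\varepsilon)}d\gamma_{N_A}\Big)=\log\frac1{p_A}+\frac{N_A}2\log\Big(1+\frac1\varepsilon\Big).$$
Since $\mathbb E\|x\|^2=r$, we have $\mathbb E(n-\|v\|^2)=\mathbb E\|u\|^2-N$. Let $H(S)$ be the Shannon entropy of $S$. Using $\log(1+1/\varepsilon)\le1/\varepsilon$, we obtain
$$\mathbb Eg=2(1+\varepsilon)\mathbb Eh+\mathbb E\|u\|^2-N\le2(1+\varepsilon)H(S)+N/\varepsilon .$$
With $\pi_i=\mathbb P(i\in S)$, subadditivity of entropy and concavity give
$$H(S)\le\sum_i\pi_i\log(e/\pi_i)\le k\log(ed/k).$$
Combine these bounds with (9), Theorem 4.1 and the concavity and monotonicity of $B$. For all $0<\varepsilon\le1/20$ and $L\ge\varepsilon^{-4}$,
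$$\operatorname{err}(f)\ge1-\frac{2k}r-\frac{B(\bar w)}{2r},\qquad \bar w=L\Big(2(1+\varepsilon)k\log\frac{ed}k+\frac{2k}\varepsilon\Big)+de^{-L}. \tag{10}$$

**Part (a).** In (10), take $\varepsilon=1/20$ and $L=\varepsilon^{-4}+\log(d/k)$. Then $B(\bar w)\le3\bar w\le Ck\log^2(ed/k)$.

**Lower bound in (b).** Fix $\varepsilon$ and take $L=\log(d/k)\to\infty$. Then $\bar w=(2+2\varepsilon+o(1))kL^2$, so eventually
$$\frac{(2+20\varepsilon)\bar w}{2r}\le\lambda_\varepsilon:=(1+12\varepsilon)\lambda .$$
By (10),
$$\operatorname{err}(f)\ge\frac{1-\eta\lambda_\varepsilon}{1+(1-\eta)\lambda_\varepsilon}-\frac{2k}r .$$
The assumption $kL=o(r)$ gives
$$\eta\lambda=\frac{2kL}{\varepsilon^3r}\to0,\qquad \frac kr(1+\lambda)=\frac kr+2\Big(\frac{kL}r\Big)^2\to0 .$$
Hence $\liminf\,(1+\lambda)\,\mathcal E(r,d,k)\ge1/(1+12\varepsilon)$. Let $\varepsilon\to0$.

**Upper bound in (b).** Let $W\in\mathbb R^{d\times r}$ have independent $\mathcal N(0,1)$ entries, and apply exact top-$k$ to $Wx$. Let $s_{(k)}$ be the smallest active score and $R=\|x\|^2$. Then $(s_{(k)})_+^2=RZ$, where $Z$ is independent of $x$. It is distributed as the squared positive part of the $k$-th largest of $d$ independent standard Gaussians.

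Write $Z=\psi(U)$, where $\psi(y)=(Q(1-e^{-y}))_+^2$ and $U$ is the $k$-th largest of $d$ independent standard exponentials. By Rényi (1953), $U$ has the law of $\sum_{j=k}^dE_j/j$ with independent standard exponentials $E_j$. Therefore
$$\mathbb EU\ge\log(d/k),\qquad\operatorname{Var}U\le(k+1)/k^2 .$$

The function $\psi$ is nondecreasing, and $\psi(y)/y\to2$ as $y\to\infty$. It is also $2$-Lipschitz, because at $z=Q(1-e^{-y})>0$ its derivative is $2z\bar\Phi(z)/\varphi(z)\le2$. It follows that
$$\operatorname{Var}Z\le\frac{4(k+1)}{k^2},\qquad \mathbb EZ\ge\psi(\mathbb EU)-2\sqrt{\operatorname{Var}U}\ge(2-o(1))\log(d/k).$$
Thus
$$\zeta:=\frac{\operatorname{Var}Z}{(\mathbb EZ)^2}\le\frac{(1+o(1))(k+1)}{k^2\log^2(d/k)} .$$

The statistic $\hat R=(s_{(k)})_+^2/\mathbb EZ$ equals $R$ plus centered noise that is uncorrelated with $R$ and has variance $\sigma^2=\zeta\,r(r+2)$. Use the readout
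$$f=r+\frac{2r}{2r+\sigma^2}(\hat R-r).$$
Averaging over $W$,
$$\mathbb E_W\operatorname{err}(f)=\frac1{1+2r/\sigma^2}\le\frac{1+o(1)}{1+\frac k{k+1}\lambda}.$$
Some fixed $W$ does at least as well. ∎

### A.4 Proofs of the Corollaries

**Corollary 3.2.** Fix $\lambda_0>0$ and take $d=\lceil k\exp(\sqrt{\lambda_0r/(2k)})\rceil$. Since $k=o(r)$, the hypotheses of Theorem 3.1(b) hold and $\lambda\to\lambda_0$. If $\lambda_0<(1-\delta)/\delta$, then eventually $\mathcal E(r,d,k)>\delta$. If $\lambda_0>(1-\delta)/\delta$ and $k\to\infty$, then eventually $\mathcal E(r,d,k)<\delta$. Both claims follow because $\mathcal E$ is nonincreasing in $d$. ∎

**Corollary 4.2.** Separate each pair of cells by a hyperplane. Each cell lies in the intersection of its $M-1$ separating halfspaces, and these intersections overlap only in null sets. So every cell of positive measure agrees, up to a null set, with a polyhedron defined by at most $M$ inequalities.

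Averaging over the cell containing $x$ gives $\mathbb Eg=2(1+\varepsilon)\mathbb Eh\le2(1+\varepsilon)\log M$. Apply Theorem 4.1 with $n=r$, $d=M$, $\varepsilon=1/20$ and $L=\varepsilon^{-4}+\log M$. Then $\mathbb EK\le3(L\,\mathbb Eg+1)\le C\log^2M$. Finally, $2r\operatorname{err}(f)\ge2r-\mathbb EK$. ∎
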